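# A TWO-PHASE ALGORITHM WITH UNIFORMLY RAPID LOCAL CONVERGENCE UNDER QUADRATIC GROWTH, AND THE COST OF EACH CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential quadratic optimization methods with rapid infeasibility detection are designed to converge quadratically on regular feasible instances and on regular infeasible ones. We ask whether fast local convergence can hold uniformly, including on instances arbitrarily close to the boundary between the two. We consider problems with $m$ constraints, Lipschitz continuous Hessians, and a solution from which the objective or the $\ell_1$ constraint violation grows quadratically, with known constants. Feasibility, constraint qualifications, and strict complementarity are not assumed. We give an algorithm that, from a nearby starting point, converges with order $3/2$ in every iteration and quadratically in all but at most $6m+2$ iterations, with uniform constants. Its quadratically constrained subproblems must be solved globally; they are convex when the problem is. We also prove that a loss proportional to $m$ is unavoidable for deterministic methods, even with convex constraints. With $\ell=\log_2\log_2(1/\epsilon)$, the optimal worst-case number of second-order evaluations for accuracy $\epsilon$ is $\ell+\Theta(\min\{m,\ell\})$, up to a term doubly logarithmic in a bound on the derivatives. When $m$ is unrestricted, the optimal order is exactly $3/2$.

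**Key words.** nonlinear optimization, infeasibility detection, quadratic growth, degenerate constraints, deflation, evaluation complexity

**AMS subject classifications.** 49M37, 65K05, 90C30, 90C55, 90C60

## 1. Introduction.

Burke, Curtis, and Wang [6] propose a sequential quadratic optimization (SQO) method, SQuID, and prove that it converges quadratically both to optimal solutions and to infeasible stationary points, under regularity assumptions at the limit. Their motivation includes parametric optimization and branch-and-bound, where families of related problems are solved. A continuous family that contains both feasible and infeasible problems, however, also contains problems on the boundary between them. Separate theorems for the two sides do not bound the work required over such a family.

The difficulty is already visible in the problem

$$\min_x\ -x\quad\text{s.t.}\quad x^2+\delta\le0. \tag{1.1}$$

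It has a regular solution for $\delta<0$ and a regular infeasible stationary point for $\delta>0$. On either side, SQuID needs at least $\frac12\log_2(1/|\delta|)-O(1)$ iterations to come within $\sqrt{|\delta|}$ of that point (Theorem 5.1). We therefore ask: *how fast can a method converge if its guarantee may not depend on how close the instance is to the boundary of feasibility, or to any other degeneracy of the constraints?*

We answer this question for problems with Lipschitz continuous Hessians that satisfy one quadratic growth condition (Assumption 4.1). This condition holds with the same constant throughout the family (1.1). It also holds with a common constant for all inequality-constrained problems whose functions share a modulus of strong convexity, whether feasible or not.

The answer depends on the number $m$ of constraints. Our algorithm is quadratically convergent, with a uniform constant, in all but $6m+2$ iterations (Theorem 4.10). Conversely, convex problems with $m$ constraints can hold any deterministic method to order $3/2$ for $\lfloor(m-1)/2\rfloor$ evaluations (Theorem 5.3). Thus, in the worst case, each constraint adds an amount of constant order to Newton's evaluation count, until the count for order $3/2$ is reached. The same bounds hold for distinguishing feasible from slightly infeasible problems.

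These results are local, and they count evaluations of the functions and their first two derivatives. The algorithm uses the growth and Lipschitz constants, and its subproblems are more expensive than those of SQO. We make no claim about its practical performance.

Section 2 reviews earlier work. The algorithm is stated in section 3 and analyzed in section 4. Section 5 contains the lower bounds, and section 6 concludes. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $B(x,\Delta)$ is a closed ball, and logarithms have base 2. For a tolerance $\epsilon\in(0,1/64]$ we write

$$\ell:=\log\log(1/\epsilon),\qquad \gamma:=\log(4/3)\approx0.415,$$

so that $\ell/(1-\gamma)=\log_{3/2}\log(1/\epsilon)$. Constants in $O(\cdot)$ are absolute.

## 2. Literature review.

Fast local convergence to infeasible stationary points was obtained for SQO methods in [7, 6], and later for augmented Lagrangian and interior-point methods [3, 8]. These results concern a fixed instance that is regular at the limit point. From [5, 6] we take the two-phase structure, in which the attainable violation is estimated first and the objective is considered second. Our notion of solution is that of optimization with least constraint violation [9].

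For feasible degenerate problems, fast local convergence without constraint qualifications is known when a Lagrange multiplier exists and a second-order sufficient condition holds [11, 13, 19]. Anitescu [1] obtains superlinear convergence with quadratically constrained subproblems under quadratic growth and the Mangasarian–Fromovitz constraint qualification. The neighborhoods and constants in these results depend on the instance.

Closest to our basic step is the work of Gebken and Ulbrich [12] on max-type functions. They minimize higher-order models over shrinking balls that contain the minimizer. With second-order models and quadratic growth, their method attains any R-order below $3/2$. The distance estimate in our Lemma 4.3 is a two-phase version of their Lemma 3.2. For our problem class, we show that order $3/2$ is optimal when $m$ is unrestricted, and that it can be raised to 2 outside $O(m)$ iterations.

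The improvement comes from a deflation step, a standard device for singular equations [15]. In particular, Lee, Li, and Zhi [14] restore quadratic convergence at a fixed singular zero by projecting second derivatives onto numerical kernels of the Jacobian. Singular subspaces are also used in [13], and identification of active constraints by a vanishing threshold follows [10]. Such analyses apply once the rank and active set have been identified, which can take arbitrarily long on nearly degenerate instances. Our analysis uses only the rank and active set visible at the current scale, and counts how often they can be ambiguous. This count is similar in spirit to the crossover events of Vavasis and Ye [18].

Our lower bound uses a resisting oracle [16]. Doubly logarithmic lower bounds are known for unconstrained problems [16, 2]. To our knowledge, the dependence on $m$ in both of our bounds is new.

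## 3. Algorithm description.

Consider the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c^{\mathcal E}(x)=0,\quad c^{\mathcal I}(x)\le0, \tag{3.1}$$

where $\mathcal E$ and $\mathcal I$ partition $\{1,\dots,m\}$ and $m\ge1$. Write $c^0:=f$, and let

$$v(x):=\|c^{\mathcal E}(x)\|_1+\|[c^{\mathcal I}(x)]^+\|_1 .$$

We seek a point $x_*$ that locally minimizes $v$ and, among the minimizers of $v$, minimizes $f$. The constants below presuppose the scaling in Assumption 4.1.

Iteration $k$ performs one *evaluation*: it obtains the values, gradients, and Hessians of $c^0,\dots,c^m$ at $x_k$. Let $q^i$ be the second-order Taylor polynomial of $c^i$ at $x_k$, and let $\widetilde v$ be $v$ with each $c^i$ replaced by $q^i$. The algorithm maintains a radius $\Delta$ such that $x_*\in B(x_k,\Delta)$. The first phase computes

$$\overline v:=\min\{\widetilde v(x):x\in B(x_k,\Delta)\}, \tag{3.2}$$

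and the second computes

$$y\in\arg\min\{q^0(x):x\in B(x_k,\Delta),\ \widetilde v(x)\le\overline v+\Delta^3/3\}. \tag{3.3}$$

Both minima exist and are understood globally. The subproblems are convex if $f$ and $c^{\mathcal I}$ are convex and $c^{\mathcal E}$ is affine. If $y$ reveals that $\Delta$ was much too large, the radius is reduced and both phases are repeated without a new evaluation.

Otherwise, $y$ is corrected as follows. Define

$$\mathcal Z:=\{i\ge1:|q^i(y)|\le\Delta^{7/5}\}.$$

For a constraint $i\notin\mathcal Z$, set $\lambda^i:=\operatorname{sign}q^i(y)$ if $i\in\mathcal E$, and $\lambda^i:=[\operatorname{sign}q^i(y)]^+$ if $i\in\mathcal I$. Consider the two maps

$$\overline G:=\Big(c^{\mathcal Z},\ \sum_{i\ge1,\ i\notin\mathcal Z}\lambda^ic^i\Big)\qquad\text{and}\qquad\widehat G:=(\overline G,f).$$

Let $r$ be the number of singular values of $\nabla q^{\mathcal Z}(y)$ that exceed $\Delta$. Set $G:=\widehat G$ if the Jacobian at $y$ of the Taylor model of $\widehat G$ also has exactly $r$ singular values exceeding $\Delta$. Otherwise, set $G:=\overline G$. In other words, the objective is retained only if it does not raise the numerical rank.

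Let $\widetilde J(x)$ be the Jacobian of the Taylor model of $G$. Let $P$ and $Q$ be the orthogonal projectors onto the orthogonal complements of the first $r$ left and right singular vectors of $\widetilde J(y)$, respectively. The correction is any solution of

$$\min_d\ \Delta^{-2}\|q^{\mathcal Z}(y)+\nabla q^{\mathcal Z}(y)^Td\|^2+\|P\widetilde J(y+d)Q\|_F^2. \tag{3.4}$$

Since $\widetilde J$ is affine, this is a linear least-squares problem.

**Algorithm 1** Two-phase method with deflation.

1. Given $x_0$ and $\epsilon$, set $k\leftarrow0$ and $\Delta\leftarrow R:=1/64$.
2. Perform an evaluation at $x_k$.
3. Solve (3.2). If $\overline v>\Delta^3/6$, flag the problem as locally infeasible. If $\Delta\le\epsilon$, stop and return $x_k$.
4. Solve (3.3). If $\|y-x_k\|+\Delta^{3/2}\le\Delta/2$, set $\Delta\leftarrow\|y-x_k\|+\Delta^{3/2}$ and go to step 3.
5. Set $\Delta_k\leftarrow\Delta$ and $y_k\leftarrow y$, and let $d_k$ solve (3.4).
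6. Let $x_{k+1}$ be the projection of $y_k+d_k$ onto $B(y_k,\Delta_k^{3/2})$. Set $\Delta\leftarrow2\Delta_k^{3/2}$ and $k\leftarrow k+1$, and go to step 2.

A *pass* is one execution of step 3 and, unless the algorithm stops, step 4. An iteration is *completed* if it reaches step 6.

## 4. Convergence analysis.

We first prove that the algorithm has order $3/2$ regardless of the corrections. We then show that the corrections make all but $O(m)$ iterations quadratic.

### 4.1. Well-posedness.

The following assumption defines our problem class.

ASSUMPTION 4.1. *With $X:=B(x_0,3R)$ and some $M\ge m+2$, the following hold.*

(a) *The functions $c^0,\dots,c^m$ are twice continuously differentiable near $X$ and, for all $x,x'\in X$,*

$$\sum_{i=0}^m\|\nabla^2c^i(x)-\nabla^2c^i(x')\|\le\|x-x'\|,\qquad\sum_{i=0}^m\big(\|\nabla c^i(x)\|+\|\nabla^2c^i(x)\|\big)\le M.$$

(b) *There is $x_*\in B(x_0,R)$ such that, with $f_*:=f(x_*)$ and $v_*:=v(x_*)$, every $x\in X$ satisfies $v(x)\ge v_*$ and*

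$$\max\{f(x)-f_*,\ v(x)-v_*\}\ge\|x-x_*\|^2. \tag{4.1}$$

The unit constants are a normalization. If the Lipschitz constant is $L$ and the growth constant is $\kappa$, measure $x$ in units of $\kappa/L$ and all functions in units of $\kappa^3/L^2$. Overestimating $L$ shrinks the region on which the assumption is required. The algorithm does not use $M$.

The usual argument for second-order sufficiency gives local growth of the form (4.1) at the infeasible stationary points of [6, Assumption 4.19]. It also gives it at any feasible point where each nonzero critical direction has positive curvature for some Fritz John multiplier. Our first lemma shows that the growth constant need not deteriorate at the boundary of feasibility.

LEMMA 4.2. *Suppose $\mathcal E=\emptyset$ and $c^i-\|\cdot\|^2$ is convex and continuously differentiable on $\mathbb R^n$ for $i=0,\dots,m$. Then a minimizer $x_*$ of $f$ over $\arg\min v$ exists, and (4.1) holds on $\mathbb R^n$.*

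*Proof.* Existence follows because $v$ is coercive. If $v_*=0$, take Fritz John multipliers $(\rho,\lambda)\ge0$ whose entries sum to one. The function $\rho(f-f_*)+\lambda^Tc^{\mathcal I}$ and its gradient vanish at $x_*$, so by strong convexity it is at least $\|x-x_*\|^2$. It is also at most $\max\{f-f_*,v\}$.

If $v_*>0$, choose a constraint $j$ with $c^j(x_*)>0$. The function $v-[c^j]^++c^j$ is a strongly convex minorant of $v$ that agrees with $v$ near $x_*$. It is therefore minimized at $x_*$ and is at least $v_*+\|x-x_*\|^2$. ∎

Write $e_k:=\|x_k-x_*\|$. If $B(x_k,\Delta)\subset X$, then Taylor's theorem gives, on this ball,

$$\sum_i|c^i-q^i|\le\frac{\Delta^3}6,\qquad\sum_i\|\nabla c^i-\nabla q^i\|\le\frac{\Delta^2}2,\qquad\sum_i\|\nabla^2c^i-\nabla^2q^i\|\le\Delta. \tag{4.2}$$

LEMMA 4.3. *Under Assumption 4.1, every pass has $\Delta\le R$, $x_*\in B(x_k,\Delta)\subset X$, and*

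$$|\overline v-v_*|\le\Delta^3/6,\qquad\|y-x_*\|\le\Delta^{3/2}. \tag{4.3}$$

*Every completed iteration satisfies*

$$\Delta_k/4\le e_k\le\Delta_k,\qquad e_{k+1}\le\min\{2\Delta_k^{3/2},\ \|y_k+d_k-x_*\|\}. \tag{4.4}$$

*Proof.* Suppose $e_k\le\Delta\le R$, as is true in the first pass. Then $B(x_k,\Delta)\subset B(x_*,2R)\subset X$. Put $\eta:=\Delta^3/6$. Since $x_*$ minimizes $v$ on this ball, (4.2) gives $|\overline v-v_*|\le\eta$.

Hence $\widetilde v(x_*)\le\overline v+2\eta$, and $x_*$ is feasible for (3.3). It follows that

$$f(y)\le f_*+2\eta,\qquad v(y)\le\overline v+3\eta\le v_*+4\eta.$$

By (4.1), $\|y-x_*\|^2\le4\eta\le\Delta^3$.

The radius updates in steps 4 and 6 therefore keep $x_*$ in the ball. They also decrease the radius, since $2\Delta^{3/2}\le\Delta/4$. This proves the first statement by induction.

When the test in step 4 fails,

$$e_k\ge\|y-x_k\|-\Delta^{3/2}>\Delta/2-2\Delta^{3/2}\ge\Delta/4.$$

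The last bound in (4.4) holds because step 6 projects onto a ball of radius $\Delta_k^{3/2}$ that contains $x_*$. ∎

THEOREM 4.4. *Under Assumption 4.1, Algorithm 1 stops after at most $\ell/(1-\gamma)+O(1)$ evaluations and $2\ell/(1-\gamma)+O(1)$ passes. Its output is within $\epsilon$ of $x_*$. It flags infeasibility only if $v_*>0$, and it does so whenever $v_*\ge\epsilon^3$.*

*Proof.* Consecutive completed iterations satisfy $4\Delta_{k+1}\le(4\Delta_k)^{3/2}$, so

$$4\Delta_k\le16^{-(3/2)^k}. \tag{4.5}$$

Since $\Delta_k>\epsilon$ in a completed iteration, the bound on evaluations follows.

Consider a pass with radius $\Delta$ that is followed by one with radius $\Delta'$. If $\Delta'>4\Delta^{3/2}$, then $\Delta'$ was set in step 4 and $\|y-x_k\|>3\Delta^{3/2}$. By (4.3), $e_k>\Delta'/2$. The next pass therefore stops or completes the iteration. Thus, of any two consecutive nonfinal passes, at least one gives $16\Delta'\le(16\Delta)^{3/2}$. Since $16R=1/4$, the bound on passes follows. The remaining claims follow from Lemma 4.3. ∎

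### 4.2. Uniform quadratic convergence.

In this subsection, $O_M(\cdot)$ hides a factor bounded by a fixed power of $M$. We call $\Delta$ *small* if $\Delta\le M^{-a_0}$, where $a_0$ is an absolute constant large enough for the finitely many estimates below. No constant depends on $n$. Singular values are ordered decreasingly, with $\sigma_0:=\infty$ and with $\sigma_j:=0$ beyond the smaller dimension of the matrix.

Define

$$\mathcal Z_k^*:=\{i\ge1:|c^i(x_*)|\le\Delta_k^3\}.$$

Let $A_k$ be the matrix with rows $\nabla c^i(x_*)^T$ for $i\in\mathcal Z_k^*$, and let $\widehat A_k$ be $A_k$ with the row $\nabla f(x_*)^T$ appended.

DEFINITION 4.5. *A completed iteration $k$ is* separated *if*

(a) *no value $|c^i(x_*)|$ with $i\ge1$ lies in $(\Delta_k^3,2\Delta_k^{7/5}]$, and*

(b) *neither $A_k$ nor $\widehat A_k$ has a singular value in $(\Delta_k^2,2\Delta_k]$.*

A separated iteration may still treat nonzero constraint values and singular values as zero. We will see that this does no harm. First we count the other iterations.

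LEMMA 4.6. *Under Assumption 4.1, at most $6m+2$ completed iterations with small $\Delta_k$ are not separated.*

*Proof.* For $j\ge k+2$ we have $\Delta_j\le6\Delta_k^{9/4}$. Since $\frac94\cdot\frac75>3$, for small $\Delta_k$ this gives

$$2\Delta_j^{7/5}\le\Delta_k^3,\qquad2\Delta_j\le\Delta_k^2. \tag{4.6}$$

By the first inequality, each constraint violates (a) in at most two iterations.

Let $\nu_k$ be the number of rows of $A_k$ minus the number of its singular values exceeding $2\Delta_k$. By the min-max principle, $\nu_k$ is the largest dimension of a subspace of vectors $\mu\in\mathbb R^m$, supported on $\mathcal Z_k^*$, on which

$$\Big\|\sum_i\mu^i\nabla c^i(x_*)\Big\|\le2\Delta_k\|\mu\|.$$

Both $\mathcal Z_k^*$ and $\Delta_k$ are nonincreasing in $k$.

Suppose $A_k$ violates (b). Replacing $2\Delta_k$ by $\Delta_k^2$ then lowers this largest dimension by at least one. Hence $\nu_k\ge1$ and, by (4.6), $\nu_j\le\nu_k-1$ for all $j\ge k+2$. Since $\nu_k\le m$, this occurs for at most $2m$ indices $k$. The same argument gives at most $2(m+1)$ indices for $\widehat A_k$. Adding the three counts proves the result. ∎

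For the next three lemmas, fix a separated iteration with small $\Delta=\Delta_k$, and drop the index $k$ from $y_k$, $A_k$, and $\widehat A_k$. Let $\overline J$, $\widehat J$, and $J$ be the Jacobians at $x_*$ of $\overline G$, $\widehat G$, and $G$. By (4.2) and (4.3),

$$q^i(y)=c^i(x_*)+O_M(\Delta^{3/2}),\qquad\nabla q^i(y)=\nabla c^i(x_*)+O_M(\Delta^{3/2}). \tag{4.7}$$

LEMMA 4.7. *Under Assumption 4.1, in such an iteration the following hold.*

(a) *$\mathcal Z=\mathcal Z_k^*$, and $q^i(y)$ and $c^i(x_*)$ have the same sign for every constraint $i\notin\mathcal Z$.*

(b) *$\sigma_r(J)\ge\sigma_r(A)>2\Delta$ and $\sigma_{r+1}(J)=O_M(\Delta^2)$.*

(c) *If $G=\overline G$, then $\sigma_{r+1}(\widehat J)>2\Delta$.*

*Proof.* Part (a) follows from (4.7) and Definition 4.5(a). Singular values are 1-Lipschitz in the spectral norm [17]. Thus, by (4.7) and Definition 4.5(b), $r$ is the number of singular values of $A$ exceeding $2\Delta$.

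Since $x_*$ is a local minimizer of $v$, there is $\overline\lambda\in[-1,1]^m$ with $\sum_{i\ge1}\overline\lambda^i\nabla c^i(x_*)=0$ and $\overline\lambda^i=\lambda^i$ for $i\notin\mathcal Z$. The last row of $\overline J$ is therefore $-(\overline\lambda^{\mathcal Z})^TA$. Consequently, for every $u$,

$$\|Au\|\le\|\overline Ju\|\le\sqrt{m+1}\,\|Au\|,\qquad\|\widehat Au\|\le\|\widehat Ju\|\le\sqrt{m+1}\,\|\widehat Au\|.$$

Each singular value of $\overline J$ or $\widehat J$ is thus either greater than $2\Delta$ or at most $\sqrt{m+1}\,\Delta^2$. The matrix $\overline J$ has exactly $r$ of the first kind, and $\widehat J$ has at least $r$. By (4.7), the algorithm selects $\widehat G$ precisely when $\widehat J$ has exactly $r$. This proves (b) and (c). ∎

Define $P_*$ and $Q_*$ from $J$ as $P$ and $Q$ were defined from $\widetilde J(y)$. Let $J_r:=(I-P_*)J$ be the rank-$r$ truncation of $J$. Its pseudoinverse satisfies $\|J_r^\dagger\|\le1/(2\Delta)$. Let $H[\cdot,\cdot]$ be the second derivative of $G$ at $x_*$.

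The next lemma converts growth into curvature on the numerical kernel. Its constant does not deteriorate even when $\sigma_r(J)$ is comparable to $\Delta$.

LEMMA 4.8. *Under Assumption 4.1, in such an iteration,*

$$\|P_*H[u,u]\|\ge\|u\|^2/M\qquad\text{for all }u\in\operatorname{range}Q_*.$$

*Proof.* We may assume that $\|u\|=1$ and, after a change of sign, that $\nabla f(x_*)^Tu\le0$. We first find $w$ with $\|w\|=O_M(1/\Delta)$ such that

$$(I-P_*)\big(Jw+\tfrac12H[u,u]\big)=0 \tag{4.8}$$

and, if $G=\overline G$, also

$$\nabla f(x_*)^Tw+\tfrac12u^T\nabla^2f(x_*)u=0. \tag{4.9}$$

If $G=\widehat G$, take $w=-\frac12J_r^\dagger H[u,u]$. Otherwise, let $V$ be the span of the first $r+1$ right singular vectors of $\widehat J$. By Lemma 4.7, every $w\in V$ satisfies

$$\big\|\big((I-P_*)Jw,\ \nabla f(x_*)^Tw\big)\big\|\ge\|\widehat Jw\|-\|P_*Jw\|\ge\Delta\|w\|.$$

The map on the left takes $V$ into $\operatorname{range}(I-P_*)\times\mathbb R$, and both spaces have dimension $r+1$. It is therefore invertible, with inverse of norm at most $1/\Delta$. This gives the required $w$.

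Put $\alpha:=\Delta^{3/2}$ and $z:=x_*+\alpha u+\alpha^2w$. Since $\|\alpha^2w\|=O_M(\Delta^2)$, we have $z\in X$ and

$$\|z-x_*\|^2=\alpha^2\big(1+O_M(\Delta^{1/2})\big).$$

Both $\|Ju\|$ and $\|P_*J\|$ are $O_M(\Delta^2)$. Taylor's theorem and (4.8) therefore give

$$\begin{aligned}G(z)-G(x_*)&=\alpha Ju+\alpha^2\big(Jw+\tfrac12H[u,u]\big)+O_M(\alpha\Delta^2)\\&=\tfrac12\alpha^2P_*H[u,u]+O_M(\alpha^2\Delta^{1/2}).\end{aligned}$$

If $G=\overline G$, then (4.9) similarly gives $f(z)-f_*\le O_M(\alpha^2\Delta^{1/2})$.

Every constraint outside $\mathcal Z$ has $|c^i(x_*)|>2\Delta^{7/5}$, so it has the same sign at $z$ as at $x_*$. Hence $v(z)-v_*\le\|\overline G(z)-\overline G(x_*)\|_1$. For either choice of $G$, we conclude that

$$\max\{f(z)-f_*,\ v(z)-v_*\}\le\|G(z)-G(x_*)\|_1+O_M(\alpha^2\Delta^{1/2}).$$

The map $G$ has at most $m+2\le M$ components. Applying (4.1) and dividing by $\alpha^2$ yields

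$$1\le\tfrac12\sqrt M\,\|P_*H[u,u]\|+O_M(\Delta^{1/2}),$$

which proves the claim for small $\Delta$. ∎

LEMMA 4.9. *Under Assumption 4.1, in such an iteration, $\|y+d_k-x_*\|=O_M(\Delta^2)$.*

*Proof.* We show that the residual in (3.4) is $O_M(\Delta^2)$ at $d_*:=x_*-y$, and that its linear part is uniformly injective. We use the identity $\|\Pi-\Pi'\|=\|\Pi(I-\Pi')\|$ for orthogonal projectors of equal rank [17].

By (4.7) and Lemma 4.7(b), $\widetilde J(y)=J_r+O_M(\Delta^{3/2})$. Hence $\sigma_{r+1}(\widetilde J(y))=O_M(\Delta^{3/2})$, and so

$$\|PJ_r\|+\|J_rQ\|=O_M(\Delta^{3/2}).$$

Using $I-P_*=J_rJ_r^\dagger$, $I-Q_*=J_r^\dagger J_r$, and $PJ_rQ=(PJ_r)J_r^\dagger(J_rQ)$, we obtain

$$\|P-P_*\|+\|Q-Q_*\|=O_M(\Delta^{1/2}),\qquad\|PJ_rQ\|=O_M(\Delta^2). \tag{4.10}$$

By (4.2), $\widetilde J(x_*)=J_r+O_M(\Delta^2)$. This matrix has at most $M$ rows, so $\|P\widetilde J(x_*)Q\|_F=O_M(\Delta^2)$. Also, because $\mathcal Z=\mathcal Z_k^*$,

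$$q^{\mathcal Z}(y)+\nabla q^{\mathcal Z}(y)^Td_*=q^{\mathcal Z}(x_*)+O_M(\|d_*\|^2)=O_M(\Delta^3).$$

The weighted residual at $d_*$ is therefore $O_M(\Delta^2)$.

The linear part of the residual is

$$\mathcal Lu:=\big(\Delta^{-1}\nabla q^{\mathcal Z}(y)^Tu,\ P\widetilde H[u,Q\,\cdot\,]\big),$$

where $\widetilde H=H+O_M(\Delta)$ is the second derivative of $G$ at $x_k$. Fix a unit vector $u$ and put $\tau:=\|\mathcal Lu\|$.

Let $Q_A$ project onto the orthogonal complement of the first $r$ right singular vectors of $A$. For every vector $z$, we have $\|(I-Q_A)z\|\le\|Az\|/(2\Delta)$. Since $\|Au\|\le\tau\Delta+O_M(\Delta^{3/2})$ and $\|AQ_*\|\le\|JQ_*\|=O_M(\Delta^2)$, it follows that

$$\|(I-Q_A)u\|=O_M(\tau+\Delta^{1/2}),\qquad\|Q_*-Q_A\|=O_M(\Delta).$$

Thus $u':=Q_*u$ satisfies $\|u-u'\|^2\le\|u-u'\|=O_M(\tau+\Delta^{1/2})$. By Lemma 4.8 and (4.10),

$$\frac{1-\|u-u'\|^2}{M}\le\|P_*H[u',u']\|\le\|P\widetilde H[u,Qu]\|+O_M(\tau+\Delta^{1/2}).$$

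The first term on the right is at most $\tau$. Hence $1=O_M(\tau+\Delta^{1/2})$, and for small $\Delta$ we get $\tau>0$ and $1/\tau=O_M(1)$.

Finally, $\mathcal L(d_*-d_k)$ is the orthogonal projection of the residual at $d_*$ onto the range of $\mathcal L$. Therefore $\|d_k-d_*\|=O_M(\Delta^2)$. ∎

Combining these lemmas gives our main convergence result.

THEOREM 4.10. *There is an absolute constant $a$ such that, under Assumption 4.1, Algorithm 1 has the following properties.*

(a) *Every completed iteration satisfies $e_{k+1}\le16e_k^{3/2}$.*

(b) *All but at most $6m+2$ completed iterations satisfy $e_{k+1}\le M^ae_k^2$.*

(c) *The number of evaluations is at most $\ell+6\gamma m+O(\log\log M)$.*

*Proof.* Part (a) follows from (4.4). If $\Delta_k$ is not small, then $e_{k+1}\le\Delta_k\le16M^{a_0}e_k^2$. If $\Delta_k$ is small and the iteration is separated, then $e_{k+1}=O_M(e_k^2)$ by (4.4) and Lemma 4.9. Lemma 4.6 now proves (b).

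For (c), put $C:=M^a\ge1$ and $\theta_k:=\log(1/(4C\Delta_k))$. Consecutive completed iterations always satisfy $\theta_{k+1}\ge\frac32\theta_k$. When the inequality in (b) holds, we also have $\Delta_{k+1}\le4e_{k+1}\le4C\Delta_k^2$, so $\theta_{k+1}\ge2\theta_k$.

By (4.5), there is $k_0=O(\log\log M)$ such that $\theta_k\ge1$ for completed iterations $k\ge k_0$. Any completed iteration $K\ge k_0$ therefore satisfies

$$\log(1/\epsilon)\ge\theta_K\ge2^{K-k_0}(3/4)^{6m+2}.$$

Taking logarithms proves (c). ∎

In particular, if the stopping test is omitted, then on each problem satisfying Assumption 4.1 the iterates either reach $x_*$ or converge to it Q-quadratically. This includes feasible solutions at which no Lagrange multiplier exists.

## 5. Worst-case instances.

We first verify the claim about SQuID made in section 1, and then prove a lower bound for all deterministic methods.

### 5.1. SQuID near the boundary of feasibility.

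Take $x_0=2^{-7}$ and $|\delta|\le2^{-18}$ in (1.1), so that $x_*=\sqrt{[-\delta]^+}$. Assumption 4.1 holds with $M=4$. Indeed, $v(x)-v_*\ge(x-x_*)^2$ for $x\ge x_*$, while $f(x)-f_*=x_*-x\ge(x-x_*)^2$ for the other points of $X$. Algorithm 1 thus needs at most $\ell+O(1)$ evaluations, uniformly in $\delta$. SQuID instead inherits the classical behavior of Newton's method near a double root.

THEOREM 5.1. *Apply SQuID [6, Algorithm 1] to this problem with $\delta\ne0$, any admissible parameters, and any positive definite Hessian approximations. Then every iterate with $k\le\frac12\log(1/|\delta|)-9$ satisfies $|x_k-x_*|>\sqrt{|\delta|}$.*

*Proof.* Suppose $x_k>2\sqrt{|\delta|}$, and put $d_N:=-(x_k^2+\delta)/(2x_k)<0$. Each of the two subproblems of SQuID minimizes a function of the form

$$-\rho d+[2x_k(d-d_N)]^++\tfrac12Hd^2,\qquad\rho\ge0,\quad H>0,$$

possibly subject to $d\le d_N$. This function strictly decreases on $(-\infty,d_N]$, so both solutions are at least $d_N$. The step is a convex combination of these solutions, multiplied by a stepsize in $(0,1]$. Hence

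$$x_{k+1}\ge x_k+d_N\ge x_k/2-\sqrt{|\delta|}/4.$$

By induction, $x_k\ge2^{-k-7}-\sqrt{|\delta|}/2>2\sqrt{|\delta|}$ for the stated indices. Since $x_*\le\sqrt{|\delta|}$, the result follows. ∎

### 5.2. A lower bound for deterministic methods.

A deterministic method may choose each evaluation point, and its output, as an arbitrary function of all previous evaluations. Let $p:=\lfloor(m-1)/2\rfloor$. We use variables $x=(s,t)\in\mathbb R\times\mathbb R^p$, the starting point $x_0=0$, the objective $f\equiv0$, and the $2p+1$ constraints

$$4s^2+g_0(s)+\sum_{i=1}^pt_i\le0,\qquad2\big(2^{-i}s^2\pm g_i(s)-t_i\big)\le0\quad(1\le i\le p). \tag{5.1}$$

If $m$ is even, add the constraint $-1\le0$.

Call smooth functions $g_0,\dots,g_p$ *admissible* if $|g_i|\le2^{-i-8}$ on $[-1,1]$ and the first three derivatives of $g_i$ obey the same bound on $\mathbb R$. The constraints are then convex. Define

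$$T_i(s):=2^{-i}s^2+|g_i(s)|,\qquad h(s):=4s^2+g_0(s)+\sum_{i=1}^pT_i(s).$$

Thus $h(s)=bs^2+g_0(s)+\sum_{i\ge1}|g_i(s)|$ for a constant $b\in[4,5)$.

LEMMA 5.2. *Suppose the $g_i$ are admissible and $h$ has a local minimizer $s_*$ with $|s_*|\le2^{-7}$ and $h(s_*)\ge0$. Then Assumption 4.1 holds with $M=10m$, $x_*=(s_*,T(s_*))$, and $v_*=h(s_*)$.*

*Proof.* The Lipschitz constants of the Hessians sum to at most $5\cdot2^{-8}$. On $X$, the norms of the gradients and Hessians sum to at most $10+\sqrt p+12p\le10m$. Also, $\|x_*\|\le2^{-7}+2^{-14}+2^{-8}<R$.

Each $T_i$ is a maximum of two convex functions, so $h(s)-3s^2$ is convex. Hence $h(s)-h(s_*)\ge3(s-s_*)^2$. With $u:=t-T(s)$,

$$v(x)\ge\Big[h(s)+\sum_iu_i\Big]^++2\sum_i[-u_i]^+\ge h(s)+\|u\|_1,$$

and $v(x_*)=h(s_*)$.

On $X$ we have $\|T(s)-T(s_*)\|\le|s-s_*|$, so $\|u\|\le2\|x-x_*\|\le\frac12$. Therefore

$$\|x-x_*\|^2\le3(s-s_*)^2+2\|u\|^2\le3(s-s_*)^2+\|u\|_1\le v(x)-v(x_*).$$

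This proves both parts of Assumption 4.1(b). ∎

The construction below places a weak kink of $h$ at its minimizer, inside an unexplored interval of radius $\omega$. A hidden perturbation of size about $\omega^3$ then moves the minimizer by about $\omega^{3/2}$ in either direction. Each such move uses one pair of constraints.

THEOREM 5.3. *Consider problems with $m$ convex inequality constraints and $p+1$ variables that satisfy Assumption 4.1 with $M=10m$. Suppose a deterministic method uses at most $N$ evaluations on each of them and either*

(a) *always returns a point within $\epsilon$ of $x_*$, or*

(b) *always distinguishes $v_*=0$ from $v_*\ge\epsilon$.*

*Then*

$$N\ge\min\Big\{\frac{\ell}{1-\gamma},\ \ell+\gamma p\Big\}-O(1).$$

*Proof.* Let $\beta\le2^{-8}$ be a positive absolute constant, chosen below. Define

$$\omega_0:=\beta,\qquad\omega_{k+1}:=\begin{cases}\beta2^{-k}\omega_k^{3/2},&k<p,\\ \beta2^{-k}\omega_k^2,&k\ge p.\end{cases}$$

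We modify the functions as the method runs. After $k$ evaluations, we maintain an interval $I_k=(s_k-\omega_k,s_k+\omega_k)\subset(-\beta,\beta)$ with the following properties.

(i) No evaluated point has its $s$-coordinate in $I_k$, and the current functions agree with all answers given so far.

(ii) If $k<p$, then on $I_k$ we have $g_i=0$ for $i>k+1$ and

$$g_{k+1}(s)=2b\omega_{k+1}(s-s_k),\qquad h(s)=b(s-s_k)^2+|g_{k+1}(s)|.$$

(iii) If $k\ge p$, then $h(s)=b(s-s_k)^2$ on $I_k$.

Initially, $s_0=0$ and all $g_i$ vanish, except that $g_1(s)=2b\omega_1s$ if $p\ge1$.

Fix a smooth function $\chi$ that equals 1 on $[-\frac12,\frac12]$ and has compact support in $(-1,1)$. To *patch* a function at stage $k$ by an affine function $\xi_0+\xi_1(s-s_k)$ means to add to it

$$\big(\xi_0+\xi_1(s-s_k)\big)\,\chi\big((s-s_k)/\omega_k\big).$$

By (i), a patch changes no earlier answer. All our patches will satisfy

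$$|\xi_0|\le20\beta2^{-k}\omega_k^3,\qquad|\xi_1|\le20\beta2^{-k}\omega_k^2. \tag{5.2}$$

The added function and its first three derivatives are then $O(\beta2^{-k})$. At stage $k$ we patch only $g_0$, $g_{k+1}$, and $g_{k+2}$, each at most once. The total change in $g_i$ and these derivatives is thus $O(\beta2^{-i})$. Choose $\beta$ so small that the functions always remain admissible.

Now suppose the method requests evaluation $k+1$. The two intervals of radius $\omega:=\omega_{k+1}$ centered at $s_k\pm\omega$ are disjoint. Choose $\varsigma\in\{-1,1\}$ so that the interval $I_{k+1}$ centered at $s_{k+1}:=s_k-\varsigma\omega$ misses the requested $s$-coordinate. On $I_{k+1}$ we have $|s-s_k|<2\omega\le\omega_k/2$, so the cutoff factor equals 1.

*Case 1: $k<p$.* Patch $g_{k+1}$ by the constant $4\varsigma b\omega^2$. On $I_{k+1}$, the new $g_{k+1}$ has sign $\varsigma$, and

$$b(s-s_k)^2+|g_{k+1}(s)|=b(s-s_{k+1})^2+3b\omega^2.$$

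Patch $g_0$ by $-3b\omega^2$. If $k+2\le p$, also patch $g_{k+2}$ by $2b\omega_{k+2}(s-s_{k+1})$. These patches satisfy (5.2), because $b<5$ and

$$\omega_{k+2}\,\omega\le\omega^2\le\beta2^{-k}\omega_k^3,\qquad\omega_{k+2}\le\omega^{3/2}\le\beta2^{-k}\omega_k^2.$$

*Case 2: $k\ge p$.* Patch $g_0$ by

$$b(s-s_{k+1})^2-b(s-s_k)^2=2\varsigma b\omega(s-s_k)+b\omega^2.$$

This satisfies (5.2) because $\omega=\beta2^{-k}\omega_k^2$.

In either case, answer the request using the modified functions. Properties (i)–(iii) now hold for $k+1$. By Lemma 5.2, the problem at every stage $k$ belongs to the stated class, with $s_*=s_k$ and $v_*=0$.

We may assume that the method makes exactly $N$ evaluations. For (a), treat its output as one more request. The resulting problem is consistent with all answers, and its solution is at least $\omega_{N+1}$ away from the output. Thus $\omega_{N+1}\le\epsilon$.

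For (b), suppose $\epsilon\le\omega_{N+1}^2$. Patching $g_0$ at stage $N$ by the constant $\epsilon$ then satisfies (5.2). By Lemma 5.2, it changes $v_*$ from 0 to $\epsilon$ without changing any answer, a contradiction. In both cases, therefore, $\omega_{N+1}^2\le\epsilon$.

Let $\pi_k:=2^{k-\gamma\min\{k,p\}}$ be the product of the first $k$ exponents in the definition of the radii. Then

$$\frac{\log(1/\omega_{k+1})}{\pi_{k+1}}=\frac{\log(1/\omega_k)}{\pi_k}+\frac{k+\log(1/\beta)}{\pi_{k+1}}.$$

Since $\pi_k\ge(3/2)^k$, summation gives $\log(1/\omega_k)=O(\pi_k)$. It follows that

$$\ell\le N-\gamma\min\{N,p\}+O(1).$$

The cases $N\le p$ and $N>p$ give the two terms of the claimed bound. ∎

Without convexity, the bound for task (a) holds even in one variable. Take $p=m-1$ and the constraints $1+bs^2+g_0(s)\le0$ and $g_i(s)=0$ for $1\le i\le p$. Then $v=1+h$ on $X$, and the same proof applies. The dependence on $m$ therefore cannot be replaced by a dependence on $n$.

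Theorems 4.4, 4.10, and 5.3 together give the following.

COROLLARY 5.4. *Let $M\ge10m$. Let $N_*$ be the least worst-case number of evaluations with which a deterministic method performs task (a) of Theorem 5.3 on all problems with $m$ constraints, in any dimension, that satisfy Assumption 4.1. Then*

$$\min\Big\{\frac{\ell}{1-\gamma},\ \ell+\frac{\gamma m}2\Big\}-O(1)\ \le\ N_*\ \le\ \min\Big\{\frac{\ell}{1-\gamma}+O(1),\ \ell+6\gamma m+O(\log\log M)\Big\}.$$

*The same bounds hold for task (b). In particular, if $m\ge4\ell$, then $N_*=\log_{3/2}\log(1/\epsilon)+O(1)$.*

## 6. Conclusion.

Under quadratic growth, rapid local convergence can be made uniform over feasible problems, infeasible problems, and the boundary between them. However ill-conditioned the constraints are, they spoil at most $6m+2$ quadratic steps of Algorithm 1. A loss proportional to $m$ is unavoidable for deterministic methods, and with sufficiently many constraints the optimal order falls from 2 to $3/2$.

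The exact coefficient of $m$ in Corollary 5.4 remains open, as does the effect of randomization. We also do not know whether the upper bound can be attained with a bounded number of linearly constrained quadratic subproblems per iteration, as in SQuID.
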